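# Undoing Discounting When the Restarts Are Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

A discounted Markov chain follows a kernel $P$ with probability $\gamma$ and otherwise restarts from a law $\nu$. We ask whether the steady state of $P$ can be recovered from a trajectory of the discounted chain that does not record which steps were restarts. For chains that contract in total variation, we determine the minimax error for every $\nu$, up to explicit factors, an arbitrarily small change of exponent and a polynomially small remainder. The bias can be removed uniformly over $P$ if and only if $\nu$ is purely atomic. When $\nu$ is uniform on $S$ states, as in PageRank, accuracy $\varepsilon$ takes
$$(1+o(1))\,\frac{S\log^2(1/\varepsilon)}{4(1-\gamma)\log S}$$
steps, provided $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log S)$. Recovery is therefore possible before most states have been visited. For the Poisson equation, hiding the restarts obstructs only the additive constant.

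## 1 Introduction

Let $P$ be an unknown transition kernel with stationary distribution $\pi$, and let $f$ be a known bounded function. We observe $n$ steps of the discounted chain, whose kernel is
$$Q(x,\cdot)=\gamma P(x,\cdot)+(1-\gamma)\nu(\cdot).\tag{1}$$
The discount factor $\gamma$ and the restart law $\nu$ are known. We want to recover two quantities of the *undiscounted* chain:

1. The steady-state mean $\pi f$.
2. The solution $\bar h=\sum_{k\ge0}(P^kf-\pi f)$ of the Poisson equation.

Che and Dong study discounting in both tasks. If $P$ contracts at rate $\kappa$, they bound the bias of the sample average by a multiple of
$$b:=\frac{1-\gamma}{1-\gamma\kappa},\tag{2}$$
and they tune $\gamma$ to balance this bias against the variance. However, (1) determines $P$ from $Q$. Is the bias then a defect of the sample average, or is it a limitation of the data?

If the restart times are recorded, the answer is easy. Averaging only over observations at least $K$ steps after the latest restart leaves a bias of order $\kappa^K$ and keeps a fraction $\gamma^K$ of the data. Taking $K$ to be a small multiple of $\log n$ gives a polynomial rate for every $\nu$.

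A trajectory of $Q$ does not contain these times. A log of pages visited, for example, need not say which pages were reached through a link. We show that the error is then governed by
$$\int\operatorname{sech}\Big(2\sqrt{(1-\gamma)\,\nu(\{x\})\,n\log n}\Big)\,\nu(dx).\tag{3}$$
If $\nu$ has no atoms, (3) equals one, and no estimator improves on the order of the bias (2), however long the trajectory. If $\nu$ is uniform on $S$ states, (3) falls from one to zero on the scale $n\asymp S/\log S$. The constant 2 in (3) is exact.

### 1.1 Related literature

Metelli et al. [2023] prove minimax bounds for estimating the stationary mean of the discounted chain itself. Tang et al. [2021] expand the value function at one discount factor around another. The estimator above for recorded restarts is a form of the partial-history importance weighting of Hu and Wager [2023]. In these works, resets or actions are chosen or seen by the analyst. The kernel (1) is also the PageRank kernel [Brin and Page, 1998]. Gaitonde and Mossel [2025] use it to recover $\pi$ approximately from a corrupted transition matrix that is given in full. We are not aware of a minimax analysis of recovering $\pi f$ from a trajectory with hidden restarts.

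The closest results concern independent samples. Valiant and Valiant [2011] established the scale $S/\log S$ for estimating a support size. Wu and Yang [2019] found the error $\exp(-\Theta(\sqrt{n\log S/S}))$ using Chebyshev polynomials and moment matching. Ma et al. [2022] obtained rates of the same form for off-policy evaluation in bandits whose logging probabilities are unknown but bounded below. We borrow from these papers the ideas of weighting a state by a function of its visit count and of comparing Poisson mixtures. To our knowledge, their upper and lower bounds have different constants in the exponent. Ours have the same constant, and they hold for dependent data and arbitrary $\nu$.

To match the constants, we replace the polynomials by their classical entire analogue [van der Maas, 1954], and we replace moment matching by an explicit prior and a contour shift. Complex analysis has been used for related functionals by Polyanskiy et al. [2017] and Polyanskiy and Wu [2019].

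### 1.2 Notations

The state space $\mathcal X$ is Polish and has at least two points. We write $\nu_x=\nu(\{x\})$, $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$ and $\operatorname{osc}g=\sup g-\inf g$. For discrete laws, $H^2(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. Recall that $\|p-q\|\le H(p,q)$, and that both $\|\cdot\|$ and $H^2$ are subadditive over products.

The parameters $\gamma,\kappa,\delta\in(0,1)$ are fixed, with $\delta$ an arbitrarily small tolerance. Positive constants $c,C,\eta$ depend only on these three and may change from line to line. They never depend on $\mathcal X$, $\nu$, $P$, $f$ or $n$.

## 2 Preliminaries

### 2.1 The estimation problem

**Assumption 1.** *The function $f$ takes values in $[0,1]$, and $\|P(x,\cdot)-P(y,\cdot)\|\le\kappa$ for all $x,y$.*

This is Wasserstein contraction in the discrete metric. The data $X_0,\dots,X_{n-1}$, with $n\ge2$, form a stationary chain with kernel $Q$ and marginal law $\pi_\gamma$. Define
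$$R_n(\nu)=\sup_f\,\inf_{\hat\theta}\,\sup_P\,\mathbb E|\hat\theta-\pi f|,\tag{4}$$
where $f$ and $P$ satisfy Assumption 1. The estimator $\hat\theta$ may be randomized and may use $\gamma,\kappa,\nu$ and $f$. Set
$$\sigma_n(x)=2\sqrt{(1-\gamma)\nu_x\,n\log n},\qquad M_n^\pm(\nu)=\int\operatorname{sech}\big((1\pm\delta)\sigma_n(x)\big)\,\nu(dx).$$

### 2.2 The bias of the discounted chain

Let $\bar f_n$ denote the sample average of $f$. The following facts are standard. The first two are forms of bounds in Che and Dong, and the third is a case of the perturbation identity of Schweitzer [1968].

**Lemma 1.** *Under Assumption 1, the following hold.*

*(1) $\operatorname{osc}(P^kf)\le\kappa^k$, and the function $\gamma^{-k}Q^kf-P^kf$ is constant. The kernel $Q$ contracts total variation by the factor $\gamma\kappa$.*

*(2) $\mathbb E|\bar f_n-\pi_\gamma f|\le Cn^{-1/2}$. Moreover, $\pi_\gamma Pf=(\pi_\gamma f-(1-\gamma)\nu f)/\gamma$ and $|\pi_\gamma Pf-\pi f|\le\kappa b$.*

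*(3) For every $j\ge0$,*
$$\pi_\gamma P^jf-\pi f=\frac{1-\gamma}{\gamma}\sum_{k\ge j}(\nu-\pi_\gamma)P^kf.\tag{5}$$

By item (1), every visit to $x$ provides a noisy measurement of $P^kf(x)$ up to a constant, whether or not restarts follow. The difficulty is that (5) averages these values under $\nu$, while the visits follow the unknown law $\pi_\gamma$. What we can use is the inequality $\pi_\gamma\ge(1-\gamma)\nu$.

## 3 Steady-state estimation

### 3.1 Quantifying the minimax error

**Theorem 1.** *For every restart law $\nu$ and every $n\ge2$,*
$$(1-\delta)\frac{\kappa b}{2}\,M_n^+(\nu)-Cn^{-\eta}\;\le\;R_n(\nu)\;\le\;\kappa b\,\min\Big\{1,\frac{M_n^-(\nu)}{1-b}\Big\}+Cn^{-\eta}.$$
*If $\nu$ is uniform on a finite set, and $\sigma_n$ is the value of $\sigma_n(x)$ on that set, then $M_n^-(\nu)$ may be replaced by $e^{-(1-\delta)\sigma_n}$.*

The estimator does not try to locate the restarts or to estimate $P$. It averages the measurements taken at each visited state. It then combines the states using signed weights that compensate, in expectation, for the states never visited. It does not use $\kappa$.

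The lower bound needs only $f$ equal to the indicator of one state. Thus the difficulty is already present in estimating a single stationary probability.

**Corollary 1.** *Let $m=1-\sum_x\nu_x$ be the mass of the atomless part of $\nu$. Then*
$$\frac{\kappa b}{2}\,m\le\liminf_{n\to\infty}R_n(\nu)\le\limsup_{n\to\infty}R_n(\nu)\le\kappa b\min\Big\{1,\frac m{1-b}\Big\}.$$
*In particular, $R_n(\nu)\to0$ if and only if $\nu$ is purely atomic.*

For atomless $\nu$, the limiting error lies between $\kappa b/2$ and $\kappa b$. The factor (2), derived for one estimator, therefore limits all estimators.

### 3.2 Sample size and accuracy under uniform restarts

Let $\nu^S$ be uniform on $S$ points, which may form the whole state space. Let $n^*(S,\varepsilon)$ be the least $n$ with $R_n(\nu^S)\le\varepsilon$.

**Corollary 2.** *(1) If $n,S\to\infty$ and $(1-\gamma)n\log S/S\to t\in[0,\infty)$, then*
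$$\frac{\kappa b\,e^{-2\sqrt t}}{1+e^{-4\sqrt t}}\le\liminf R_n(\nu^S)\le\limsup R_n(\nu^S)\le\frac{\kappa b\,e^{-2\sqrt t}}{1-b}.$$

*(2) If $S\to\infty$, $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log S)$, then*
$$n^*(S,\varepsilon)=(1+o(1))\,\frac{S\log^2(1/\varepsilon)}{4(1-\gamma)\log S}.$$

Three points are worth noting. First, the ratio of the bounds in (1) tends to one as $b\to0$ and $t\to\infty$. For mild discounting, the leading constant of the error is thus identified along with its exponent.

Second, the sample size in (2) does not involve $\kappa$ to first order. It depends on $\gamma$ only through the expected number of restarts, $(1-\gamma)n$.

Third, the usual effect of discounting on accuracy can reverse. Fix $\gamma_1<\gamma_2<1$ and take $n=\lfloor sS/\log S\rfloor$ with $s$ a large enough constant. The upper bound in (1) for $\gamma_1$ is then below the lower bound for $\gamma_2$. Heavier discounting creates more bias, but it also supplies more of the restarts from which the bias is learned.

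## 4 Poisson equation estimation

Write $\bar h=h_0+\pi_\gamma\bar h$, so that $h_0$ is the solution of $(P-I)h=-f+\pi f$ with $\pi_\gamma h_0=0$. Lemma 1(1) gives
$$h_0(x)=\sum_{k\ge0}\gamma^{-k}\big(Q^kf(x)-\pi_\gamma f\big).\tag{6}$$
This formula needs $Q$ and $\gamma$ but not $\nu$. The two parts of $\bar h$ accordingly behave differently.

**Theorem 2.** *(1) For every $x$, there is an estimator of $h_0(x)$ that does not use $\nu$ and has mean absolute error at most $Cn^{-\eta}/\pi_\gamma(\{x\})$ under Assumption 1.*

*(2) Define $R'_n(\nu)$ as in (4), with target $\pi_\gamma\bar h$. Then*
$$(1-\delta)\frac{\kappa b}{2}M_n^+(\nu)-Cn^{-\eta}\le\frac{1-\kappa}{2-\kappa}\,R_n'(\nu)\le\frac{\kappa b}{1-b}M_n^-(\nu)+Cn^{-\eta}.$$

Differences of the undiscounted relative value function between frequently visited states can therefore be learned at a polynomial rate. This holds even when the long-run average itself has no uniformly consistent estimator.

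## 5 Conclusion

With hidden restarts, the atoms of $\nu$ decide how much of the discounting bias can be removed, through the integral (3). Three questions remain. We have not optimized $\eta$, so we do not determine the error once it is polynomially small in $n$. The prefactors in Theorem 1 are far apart when $b$ is close to one. Finally, the lower bound imposes neither reversibility nor smoothness in a weaker metric, and either may reduce the sample size.

## References

S. Brin and L. Page. The anatomy of a large-scale hypertextual Web search engine. *Computer Networks and ISDN Systems*, 30, 1998.

E. Che and J. Dong. Discounting in Markov chain estimation. Manuscript.

J. Gaitonde and E. Mossel. On algorithmic robustness of corrupted Markov chains. arXiv:2507.15176, 2025.

Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 51, 2023.

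G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

C. Ma, B. Zhu, J. Jiao, and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory*, 68, 2022.

A. M. Metelli, M. Mutti, and M. Restelli. A tale of sampling and estimation in discounted reinforcement learning. In *AISTATS*, 2023.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

P. J. Schweitzer. Perturbation theory and finite Markov chains. *Journal of Applied Probability*, 5, 1968.

Y. Tang, M. Rowland, R. Munos, and M. Valko. Taylor expansions of discount factors. In *ICML*, 2021.

G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

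G. J. van der Maas. A simplified calculation for Dolph–Tchebycheff arrays. *Journal of Applied Physics*, 25, 1954.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 1965.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

## A Proofs of the technical results

Both theorems reduce to one estimation problem. Let $\alpha_k\equiv1$ or $\alpha_k=k+1$, and put
$$T=\sum_{k\ge1}\alpha_k(\nu-\pi_\gamma)P^kf,\qquad\Lambda=\sum_{k\ge1}\alpha_k\kappa^k.$$
Since $\|\nu-\pi_\gamma\|\le\gamma$, we have $|T|\le\gamma\Lambda$.

**Proposition 1.** *There is an estimator with $\mathbb E|\hat T-T|\le\Lambda M_n^-(\nu)+Cn^{-\eta}$ under Assumption 1. For uniform $\nu$, $M_n^-(\nu)$ may be replaced by $e^{-(1-\delta)\sigma_n}$.*

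**Proposition 2.** *Let $f$ be the indicator of a point. Every estimator satisfies*
$$\sup_P\mathbb E|\hat T-T|\ge\tfrac12(1-\delta)(1-b)\Lambda M_n^+(\nu)-Cn^{-\eta}.$$

By enlarging $C$, we may assume throughout that $n$ is large in terms of $\gamma,\kappa,\delta$.

### A.1 Proof of Lemma 1

*Proof.* Assumption 1 gives $\operatorname{osc}(Pg)\le\kappa\operatorname{osc}g$ for bounded $g$. Also, $Qg-\gamma Pg$ is constant. Item (1) follows by induction.

Consequently the autocovariances of $f(X_t)$ are at most $(\gamma\kappa)^k$ in absolute value, which gives the bound on $\bar f_n$. Stationarity reads $\pi_\gamma=\gamma\pi_\gamma P+(1-\gamma)\nu$. This gives the formula for $\pi_\gamma Pf$. It also gives $\|\pi_\gamma-\pi\|\le\gamma\kappa\|\pi_\gamma-\pi\|+1-\gamma$, that is, $\|\pi_\gamma-\pi\|\le b$. Hence $|(\pi_\gamma-\pi)Pf|\le\kappa b$.

Finally, $\gamma(\pi_\gamma-\pi_\gamma P)=(1-\gamma)(\nu-\pi_\gamma)$. Apply this to $P^kf$ and sum over $k\ge j$ to get (5). □

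### A.2 The weights

**Lemma 2.** *For $\ell,L>0$ there is $w:\{0,1,\dots\}\to\mathbb R$ with $w(0)=0$ and $|w|\le7\sqrt{L+1}\,e^{L/2}$, such that*
$$|\mathbb E\,w(\mathrm{Poi}(\lambda))-1|\le\operatorname{sech}(2\sqrt{L\ell})\quad\text{for all }\lambda\ge\ell.$$

*Proof.* Consider the entire function
$$\psi(\lambda)=\frac{\cos\big(2\sqrt{L(\lambda-\ell)}\big)}{\cosh(2\sqrt{L\ell})}.$$
Expand $e^\lambda\psi(\lambda)=\sum_jc_j\lambda^j/j!$ and set $w(j)=1-c_j$. Then $c_0=\psi(0)=1$ and $\mathbb E\,w(\mathrm{Poi}(\lambda))=1-\psi(\lambda)$. It remains to bound $c_j$ for $j\ge1$.

Let $\lambda=je^{i\phi}$ with $|\phi|\le\pi$. Define $s\ge0$ by $s^2=(|\lambda|-\operatorname{Re}\lambda)/2$, so that $s^2\ge j\phi^2/\pi^2$. We have
$$\big(\operatorname{Im}\sqrt{\lambda-\ell}\big)^2=\tfrac12\big(|\lambda-\ell|-\operatorname{Re}\lambda+\ell\big)\le s^2+\ell.$$
Thus $|\psi(\lambda)|\le2e^{2\sqrt Ls}$. Since $2\sqrt Ls\le\frac{L+1}2+\frac{2L}{L+1}s^2$,
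$$|e^\lambda\psi(\lambda)|\le2\exp\big(j-2s^2+2\sqrt Ls\big)\le2\exp\Big(j+\frac{L+1}2-\frac{2j\phi^2}{\pi^2(L+1)}\Big).$$
Cauchy's formula and $j!\le e\sqrt j\,(j/e)^j$ now give
$$|c_j|\le e\sqrt j\cdot2e^{(L+1)/2}\sqrt{\frac{\pi(L+1)}{8j}}\le6\sqrt{L+1}\,e^{L/2}.\qquad\square$$

### A.3 Proof of Proposition 1

*Proof.* **Truncation.** Set
$$K=\Big\lfloor\frac{\delta\log n}{20\log(1/\gamma)}\Big\rfloor,\qquad Y_t=\sum_{k=1}^K\alpha_k\gamma^{-k}f(X_{t+k}),\qquad g=\sum_{k=1}^K\alpha_k\gamma^{-k}Q^kf.$$
Then $0\le Y_t\le A:=\sum_{k=1}^K\alpha_k\gamma^{-k}\le Cn^{\delta/16}$. The conditional mean of $Y_t$ given $X_0,\dots,X_t$ is $g(X_t)$, and $\pi_\gamma g=A\pi_\gamma f$. By Lemma 1(1),
$$\operatorname{osc}g\le\Lambda,\qquad|T-(\nu g-A\pi_\gamma f)|\le\sum_{k>K}\alpha_k\kappa^k\le Cn^{-\eta}.$$
The statistic $A\bar f_n$ estimates $A\pi_\gamma f$ within $Cn^{-\eta}$. It therefore suffices to estimate $\nu g$, which we do by a statistic with values in $[0,A]$.

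**Blocks.** Let $B=\lceil\log^3n\rceil$ and $G=\lceil\log^2n\rceil$. Cut the trajectory into $J=\lfloor n/(B+K+G)\rfloor$ blocks of length $B+K$, separated by gaps of length $G$. Call the first $B$ positions of a block its core. By Lemma 1(1), the joint law of the blocks is within $J(\gamma\kappa)^G$ in total variation of that of independent stationary blocks.

Use only the first $J'$ blocks, where $J'$ is an independent Poisson variable with mean $J_0=J-J^{2/3}$. Chebyshev's inequality gives $\mathbb P(J'>J)\le J^{-1/3}$, and on that event we output zero. At a cost of $A\big(J(\gamma\kappa)^G+J^{-1/3}\big)\le Cn^{-\eta}$ in the risk, we may thus assume that we have a Poisson number of independent stationary blocks.

For an atom $x$ of $\nu$, let $N_x$ count the blocks whose core visits $x$. In each such block, record $Y_t$ at the first visit to $x$. Let $\bar Y_x$ be the mean of these records, with $\bar Y_x=0$ if $N_x=0$. Given $N_x$, the records are independent, and they have mean $g(x)$ by the strong Markov property.

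Each position equals $x$ with conditional probability at least $(1-\gamma)\nu_x$. Hence $N_x$ is Poisson with mean
$$\lambda_x\ge J_0\big[1-(1-(1-\gamma)\nu_x)^B\big]\ge(1-\delta)(1-\gamma)\,n\min\{\nu_x,n^{-1+\delta/4}\}.\tag{7}$$
The second inequality uses $J_0B/n\to1$ and $Bn^{-1+\delta/4}\to0$.

**The estimator.** Call an atom light if $\nu_x\le n^{-1+\delta/4}$, and heavy otherwise. For a light atom, take $w_x$ from Lemma 2 with
$$L=(1-\delta)\log n,\qquad\ell=(1-\delta)(1-\gamma)n\nu_x.$$
For a heavy atom, take $w_x(j)=\mathbf 1_{j\ge1}$. Put
$$\hat U=\sum_x\nu_xw_x(N_x)\bar Y_x,\qquad\hat V=\sum_x\nu_xw_x(N_x).$$
Let $\hat g$ be $\hat U/\hat V$ projected onto $[0,A]$, with $\hat g=0$ if $\hat V=0$.

Define $\bar w(x)=\mathbb Ew_x(N_x)$ on light atoms, $\bar w=1$ on heavy atoms, and $\bar w=0$ elsewhere. By (7) and Lemma 2,
$$|\bar w(x)-1|\le\operatorname{sech}\big((1-\delta)\sigma_n(x)\big)\quad\text{for all }x.\tag{8}$$
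In particular $\bar w\ge0$. Let $U=\nu(\bar wg)$ and $V=\nu\bar w$.

**Fluctuations.** The light part of $\hat U$ has the light part of $U$ as its mean. By the Poisson Poincaré inequality [Last and Penrose, 2017, Theorem 18.7], its variance is at most $J_0$ times the mean squared change caused by adding one independent block. A block alters at most $B$ terms, each by at most $14A\,n^{-1+\delta/4}\sqrt{L+1}\,e^{L/2}$. The standard deviation is therefore at most $CAn^{-\delta/4}\log^4n$.

For a heavy atom, (7) gives
$$\mathbb E|\bar Y_x-g(x)|\le A\Big(\mathbb E\frac2{N_x+1}\Big)^{1/2}\le A\sqrt{2/\lambda_x}\le CAn^{-\delta/8}.$$
The same bounds apply to $\hat V$, with $A$ replaced by 1. Hence
$$\mathbb E|\hat U-U|+A\,\mathbb E|\hat V-V|\le Cn^{-\eta}.$$
If $V>0$, considering separately the cases $|\hat V-V|\le V/2$ and $|\hat V-V|>V/2$ shows that
$$|\hat g-U/V|\le\frac2V\big(|\hat U-U|+A|\hat V-V|\big).\tag{9}$$

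**Bias.** If $M_n^-\ge\gamma$, the estimator $\hat T=0$ already proves the first claim. Otherwise $V\ge1-\gamma$ by (8), so (9) has expectation at most $Cn^{-\eta}$. With $\tilde\nu=\bar w\nu/V$, we have $|U/V-\nu g|\le\Lambda\|\tilde\nu-\nu\|$.

If $V\le1$, then $\|\tilde\nu-\nu\|=\nu(1-\bar w/V)_+\le\nu(1-\bar w)_+$. If $V>1$, then $\|\tilde\nu-\nu\|=\nu(\bar w/V-1)_+\le\nu(\bar w-1)_+$. Both bounds are at most $M_n^-$, which proves the first claim.

For uniform $\nu$, write $\sigma=(1-\delta)\sigma_n$. We may assume $e^{-\sigma}<\gamma$, since otherwise $\hat T=0$ suffices. Then $V\ge1-\operatorname{sech}\sigma\ge c$. By (8), the ratio of any two values of $\bar w$ on the support of $\nu$ is at most $q^2$, where $q=\coth(\sigma/2)$. Therefore
$$\|\tilde\nu-\nu\|\le\max_{0\le p\le1}\Big(\frac{q^2p}{q^2p+1-p}-p\Big)=\frac{q-1}{q+1}=e^{-\sigma}.\qquad\square$$

### A.4 The prior

The next lemma assigns a state a visit rate and a sign. The sign has positive mean, but its bias is almost invisible at the states that are visited. Here constants may also depend on the interval $I$.

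**Lemma 3.** *Let $\rho$ lie in a compact interval $I\subset(1,\infty)$, and let $\ell,L>0$. There is a random pair $(r,z)\in[1,\infty)\times\{-1,1\}$ with*
$$\mathbb Er=\rho,\quad\mathbb E[rz]=0,\quad\mathbb Er^{4/3}\le C,\quad\mathbb Ez\ge(1-\delta)(1-1/\rho)\operatorname{sech}(2\sqrt{L\ell}),$$
*and with the following property. Given $(r,z)$, let $N\sim\mathrm{Poi}(\ell r)$, and let $F_\pm$ be the law of $(N,\pm z\mathbf 1_{N\ge1})$. Then*
$$\|F_+-F_-\|\le C\ell(1+\ell)^{1/4}e^{-L/2},\qquad H^2(F_+,F_-)\le Ce^{2\ell-L}.$$

*Proof.* Write $\sigma=2\sqrt{L\ell}$. For $a>0$ to be chosen, define
$$p(\xi)=\frac{a(1+a)}{\pi(1+\xi^2)(a^2+\xi^2)},\qquad\Theta(\xi)=(1-\delta)\,e^{i\sigma\xi}\,\frac{a+i\xi}{a-i\xi}.$$
Then $\int_{\mathbb R}p=1$ and $\int_{\mathbb R}(1+\xi^2)p=1+a$. On the closed upper half-plane, $\Theta$ is analytic and $|\Theta|\le1-\delta$. Give $(\xi,z)\in\mathbb R\times\{-1,1\}$ the density
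$$\frac{p(\xi)}{2Z}\operatorname{Re}\frac{1+z\Theta(\xi)}{1-z\Theta(\xi)},\tag{10}$$
where $Z$ normalizes, and set $r=1+\xi^2$. The real part in (10) lies in $[\delta/2,2/\delta]$, and hence so does $Z$. Summing (10) over $z$, first without and then with the factor $z$, gives
$$\frac pZ\operatorname{Re}\Big(1+\frac{2\Theta^2}{1-\Theta^2}\Big)\qquad\text{and}\qquad\frac pZ\operatorname{Re}\frac{2\Theta}{1-\Theta^2}.\tag{11}$$

**Moments.** Put $\beta=(1-\delta)e^{-\sigma}$ and $\theta=\Theta(i)=\beta\frac{a-1}{a+1}$. The function
$$p\,\Theta=\frac{(1-\delta)a(1+a)\,e^{i\sigma\xi}}{\pi(1+\xi^2)(a-i\xi)^2}\tag{12}$$
has just one pole in the upper half-plane, at $\xi=i$. For $\varphi$ bounded and analytic on the closed upper half-plane, the residue theorem gives
$$\int_{\mathbb R}p\,\Theta\varphi=\frac{\beta+\theta}2\,\varphi(i),\qquad\int_{\mathbb R}(1+\xi^2)\,p\,\Theta\varphi=0.$$
Applying this to (11) gives $\mathbb E[rz]=0$ and
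$$Z=\frac{1+\beta\theta}{1-\theta^2},\qquad\mathbb Ez=\frac{\beta+\theta}{1+\beta\theta},\qquad\mathbb Er=\frac{1+a}Z=1+a\,\frac{1-\beta\theta}{1+\beta\theta}.$$
Since $|\beta\theta|\le(1-\delta)^2$, continuity provides $a\in[c,C]$ with $\mathbb Er=\rho$. For this $a$, using $|\theta|\le\beta$,
$$\frac{\mathbb Ez}{1-1/\rho}=\frac{2\beta(1-\theta^2)}{1-\beta^2\theta^2}\ge\frac{2\beta}{1+\beta^2}\ge(1-\delta)\operatorname{sech}\sigma.$$
The density of $\xi$ lies between two constant multiples of $(1+\xi^2)^{-2}$, so $\mathbb Er^{4/3}\le C$.

**Distances.** For $j\ge1$, let $p_j=\mathbb P(N=j)$ and $d_j=\mathbb E[z\mathbf 1_{N=j}]$. The law $F_+$ gives mass $(p_j\pm d_j)/2$ to $(j,\pm1)$, and $F_-$ swaps these masses. Thus
$$\|F_+-F_-\|=\sum_{j\ge1}|d_j|,\qquad H^2(F_+,F_-)\le2\sum_{j\ge1}d_j^2/p_j.$$
With $\lambda=\ell(1+\xi^2)$, (11) gives
$$d_j=\frac2Z\operatorname{Re}\int_{\mathbb R}\frac{p\,\Theta}{1-\Theta^2}\,\frac{e^{-\lambda}\lambda^j}{j!}\,d\xi.$$
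The factor $\lambda^j$ cancels the pole at $i$, and the integrand has Gaussian decay in horizontal strips. We may therefore move the contour to $\operatorname{Im}\xi=y:=\sigma/(4\ell)$.

On that line, $|\lambda|-\operatorname{Re}\lambda\le2\ell y^2$ and $|a-i\xi|^2\ge c(1+|\xi|^2)$. Jensen's inequality gives $\mathbb E[\mathrm{Poi}(u)^{5/4}]=u\,\mathbb E[(1+\mathrm{Poi}(u))^{1/4}]\le u(1+u)^{1/4}$. Taking $u=|\lambda|$,
$$\sum_{j\ge1}j^{5/4}\Big|\frac{e^{-\lambda}\lambda^j}{j!}\Big|\le\ell\,|1+\xi^2|\,(1+\ell)^{1/4}(1+|\xi|^2)^{1/4}e^{2\ell y^2}.$$
Combine this with (12), and note that $2\ell y^2-\sigma y=-L/2$. We obtain
$$\sum_{j\ge1}j^{5/4}|d_j|\le C\ell(1+\ell)^{1/4}e^{-L/2}\int_{\mathbb R}\frac{du}{(1+u^2)^{3/4}}\le C\ell(1+\ell)^{1/4}e^{-L/2}.\tag{13}$$
This proves the total variation bound.

Next, $\ell r$ has density at least $c\ell^{3/2}\lambda^{-5/2}$ at each $\lambda>\ell$. Substituting $\lambda=\ell+s$ and using Jensen's inequality,
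$$p_j\ge c\ell^{3/2}e^{-\ell}\int_0^\infty\frac{e^{-s}s^j}{j!}(\ell+s)^{-5/2}ds\ge c\ell^{3/2}e^{-\ell}(\ell+j+1)^{-5/2}.$$
Since $\ell+j+1\le2j(1+\ell)$, (13) gives
$$\sum_{j\ge1}d_j^2/p_j\le C\ell^{1/2}(1+\ell)^3e^{\ell-L}\le Ce^{2\ell-L}.\qquad\square$$

### A.5 Proof of Proposition 2

*Proof.* **A family of chains.** Let $f$ be the indicator of a point $o_1$, and fix another point $o_{-1}$. Take a measurable $z:\mathcal X\to\{-1,1\}$ with $z(o_{\pm1})=\pm1$, and a probability measure $\mu\ge b\nu$. Define
$$P(x,\cdot)=\kappa\,\delta_{o_{z(x)}}+(1-\kappa)\frac{\mu-b\nu}{1-b},$$
where $\delta_o$ is the point mass at $o$. Assumption 1 holds, and
$$Q(x,\cdot)=\gamma\kappa\,\delta_{o_{z(x)}}+(1-\gamma\kappa)\mu.\tag{14}$$
From $Qz=\gamma\kappa z+(1-\gamma\kappa)\mu z$ we get $\pi_\gamma z=\mu z$. Since $Q(x,\cdot)$ depends on $x$ only through $z(x)$, it follows that $\pi_\gamma=\mu Q$. For $k\ge1$, the function $P^kf-\kappa^kz/2$ is constant. Hence
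$$T=\frac\Lambda2(\nu z-\mu z).\tag{15}$$

**Two priors.** Partition $\mathcal X$ into countably many cells: the points $o_{\pm1}$, the other atoms of $\nu$, and finitely many further sets of mass at most $n^{-2}$. Let $\nu_i$ be the mass of cell $i$, and put
$$\ell_i=(1+\delta)(1-\gamma)n\nu_i,\qquad\rho=1/b-n^{-1/10}.$$
A cell is *frozen* if it is $\{o_1\}$ or $\{o_{-1}\}$, if it has mass zero, or if $\ell_i>(\delta/8)\log n$. On frozen cells, set $r_i=\rho$ and fix signs $z_i$ consistent with $z(o_{\pm1})=\pm1$.

The other cells are *active*. On them, draw $(r_i,z_i)$ independently from Lemma 3, with $\ell=\ell_i$ and
$$L_i=\begin{cases}(1+\delta)\log n&\text{if }\ell_i\ge n^{-\delta/4},\\4\log n&\text{if }\ell_i<n^{-\delta/4}.\end{cases}$$
Call this prior $\Pi_+$. Obtain $\Pi_-$ by reversing all active signs. Regard $r$ and $z$ as functions that are constant on cells, and set $\bar r=\nu r$ and $\mu=r\nu/\bar r$.

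Independent centered variables satisfy $\mathbb E|\sum W_i|^{4/3}\le2\sum\mathbb E|W_i|^{4/3}$ [von Bahr and Esseen, 1965]. Active cells have $\nu_i\le C\log n/n$. Therefore each of the sums $\sum\nu_ir_i$, $\sum\nu_iz_i$ and $\sum\nu_ir_iz_i$ over active cells has mean absolute deviation at most $C(\log n/n)^{1/4}\le Cn^{-1/5}$.

In particular, the event $\mathcal E=\{|\bar r-\rho|\le n^{-1/10}\}$ has probability at least $1-Cn^{-1/10}$. On $\mathcal E$ we have $\bar r\le1/b$, so $\mu\ge b\nu$ and $P$ is well defined. Moreover,
$$\nu z-\mu z=\sum_{\rm active}\nu_iz_i-\frac1{\bar r}\sum_{\rm active}\nu_ir_iz_i+\Big(1-\frac\rho{\bar r}\Big)\sum_{\rm frozen}\nu_iz_i.$$
By (15) and $\mathbb E[r_iz_i]=0$ on active cells,
$$\mathbb E_{\Pi_\pm}\big[|T\mp\tau|\,\mathbf 1_{\mathcal E}\big]\le Cn^{-\eta},\qquad\text{where }\tau=\frac\Lambda2\sum_{\rm active}\nu_i\,\mathbb E_{\Pi_+}z_i.\tag{16}$$

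**Separation.** An active cell with $\ell_i\ge n^{-\delta/4}$ is an atom $x$, and $2\sqrt{L_i\ell_i}=(1+\delta)\sigma_n(x)$. On the other active cells, $\operatorname{sech}(2\sqrt{L_i\ell_i})\ge1-Cn^{-\eta}$. Frozen cells contribute at most $Cn^{-\eta}$ to $M_n^+$. Indeed, those with $\ell_i>(\delta/8)\log n$ are atoms with $\sigma_n(x)\ge c\log n$, and the rest have total mass at most $C\log n/n$. Lemma 3 therefore gives
$$\tau\ge\tfrac12(1-\delta)(1-b)\Lambda M_n^+-Cn^{-\eta}.\tag{17}$$

**A more informative experiment.** Observe a Poisson process on $\mathcal X$ with intensity $(1+\delta)(1-\gamma)n\,r\nu$, together with the sign of each point. Cell $i$ contains $N_i\sim\mathrm{Poi}(\ell_ir_i)$ points. Their locations within the cell follow $\nu$, and so carry no information about $(r,z)$.

In random order, the points are independent draws from $\mu$. We use them to simulate (14). Start at the first point at time $-1$. At each step, move from $x$ to $o_{z(x)}$ with probability $\gamma\kappa$, and otherwise move to the next unused point. Since $\pi_\gamma=\mu Q$, the path is stationary from time zero.

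This procedure uses $1+\mathrm{Bin}(n,1-\gamma\kappa)$ points. On $\mathcal E$, the number available is Poisson with mean at least $(1+\delta/2)(1-\gamma\kappa)n$. The supply thus runs out with probability at most $C/n$.

Let $\hat T$ be any estimator, which we may take to lie in $[-\Lambda,\Lambda]$. Let $\tilde T$ be its value on the simulated path, with $\tilde T=0$ if the supply runs out. By (16), for each choice of sign,
$$\sup_P\mathbb E|\hat T-T|\ge\mathbb E_{\Pi_\pm}|\tilde T\mp\tau|-Cn^{-\eta}.\tag{18}$$

**Indistinguishability.** Under either prior, the observations $(N_i,z_i\mathbf 1_{N_i\ge1})$ are independent across cells. Frozen cells have the same law under both priors. Since $\sum\ell_i\le2n$, at most $2n^{1+\delta/4}$ active cells have $\ell_i\ge n^{-\delta/4}$. By Lemma 3, their squared Hellinger distances sum to at most
$$Cn^{1+\delta/4}\cdot n^{\delta/4}\cdot n^{-1-\delta}=Cn^{-\delta/2}.$$
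For the remaining active cells, the total variation distances sum to at most $Cn^{-2}\sum\ell_i\le C/n$.

The two laws of the Poisson data are therefore within $Cn^{-\eta}$ in total variation. As $|\tilde T-\tau|+|\tilde T+\tau|\ge2\tau$, the average of the two expectations on the right of (18) is at least $\tau(1-Cn^{-\eta})$. Now apply (17). □

### A.6 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $\alpha_k\equiv1$. By (5) with $j=1$,
$$\pi f=\pi_\gamma Pf-\frac{1-\gamma}\gamma\,T,\qquad\text{and}\qquad\frac{1-\gamma}\gamma\,\Lambda=\frac{\kappa b}{1-b}.$$
By Lemma 1(2), $\pi_\gamma Pf$ can be estimated within $Cn^{-1/2}$. The minimax errors for $\pi f$ and for $\frac{1-\gamma}\gamma T$ thus differ by at most $Cn^{-1/2}$, and Propositions 1 and 2 apply. Using the estimate of $\pi_\gamma Pf$ alone gives the remaining bound $\kappa b+Cn^{-1/2}$. □

*Proof of Theorem 2.* For (1), take $K,Y_t,g,A$ from Section A.3 with $\alpha_k\equiv1$. By (6) and Lemma 1(1),
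$$\big|h_0(x)-f(x)-g(x)+(1+A)\pi_\gamma f\big|\le C\kappa^K.$$
Let $\hat U$ and $\hat V$ be the averages of $\mathbf 1_{X_t=x}Y_t$ and $\mathbf 1_{X_t=x}$ over $0\le t<n-K$. Their means are $U=\pi_\gamma(\{x\})g(x)$ and $V=\pi_\gamma(\{x\})$. At lag $s>K$, the summands of $\hat U$ have covariance at most $A^2(\gamma\kappa)^{s-K}$ in absolute value. Hence $\operatorname{var}\hat U\le CA^2(K+1)/n$, and similarly $\operatorname{var}\hat V\le C/n$. By (9), the projected ratio estimates $g(x)$ within $Cn^{-\eta}/V$. Estimating $\pi_\gamma f$ by $\bar f_n$ completes the proof of (1).

For (2), take $\alpha_k=k+1$ and sum (5) over $j\ge0$. This gives
$$\pi_\gamma\bar h=\frac{1-\gamma}\gamma\big[(\nu-\pi_\gamma)f+T\big],\qquad\text{and}\qquad\frac{1-\gamma}\gamma\,\Lambda=\frac{2-\kappa}{1-\kappa}\cdot\frac{\kappa b}{1-b}.$$
The term $(\nu-\pi_\gamma)f$ can be estimated within $Cn^{-1/2}$, and Propositions 1 and 2 apply again. □

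### A.7 Proofs of Corollaries 1 and 2

*Proof.* For fixed $\nu$, dominated convergence gives $M_n^\pm(\nu)\to m$. Letting $\delta\to0$ in Theorem 1 proves Corollary 1.

In Corollary 2(1), $\sigma_n\to2\sqrt t$. Indeed, $\log n/\log S\to1$ if $t>0$, and eventually $n\le S$ if $t=0$. Apply the uniform case of Theorem 1 and let $\delta\to0$.

For Corollary 2(2), fix $u>0$ and let
$$n=\Big\lceil\frac{u^2S\log^2(1/\varepsilon)}{4(1-\gamma)\log S}\Big\rceil.$$
Then $\log n/\log S\to1$ and $\sigma_n=(u+o(1))\log(1/\varepsilon)$. Also, $n^{-\eta}=o(\varepsilon)$ for every fixed $\eta>0$. If $u>1$, choose $\delta$ with $(1-\delta)u>1$, and Theorem 1 gives $R_n(\nu^S)=o(\varepsilon)$. If $u<1$, choose $\delta$ with $(1+\delta)u<1$, and Theorem 1 gives $R_n(\nu^S)/\varepsilon\to\infty$. Since $R_n$ is nonincreasing in $n$, the claim follows. □
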